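# A Short Proof of Strong Worst-case Upper Bounds for MDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a Markov Decision Problem (MDP) is the task of computing an optimal policy. A bound on its running time is *strong* if it involves only the number of states $n$ and the number of actions $k$. Gupta and Kalyanakrishnan [2017] gave a deterministic algorithm that runs in $\text{poly}(n,k)\cdot k^{0.6834n}$ time, and a Policy Iteration algorithm that runs in $\text{poly}(n,k)\cdot k^{0.7207n}$ time. We obtain both results from one elementary argument, which yields a deterministic Policy Iteration algorithm running in $\text{poly}(n,k)\cdot k^{2n/3}$ time for every $k\ge2$. The proof uses the Bellman equations, a counting lemma, and a greedy choice. It needs no theory of Unique Sink Orientations, no special treatment of small instances, and no computer search.

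## 1 Introduction

An MDP [Puterman, 1994] describes an agent that moves among $n$ states, choosing one of $k$ actions at each step and collecting rewards. A *policy* fixes an action for each state, and *planning* asks for a policy with the largest long-term reward. We count each arithmetic operation or comparison on real numbers as one step. Exhaustive search then takes $\text{poly}(n,k)\cdot k^n$ steps, whatever the discount factor and the precision of the input.

Gupta and Kalyanakrishnan [2017] lowered the exponent from $n$ to $0.6834n$, and to $0.7207n$ within the Policy Iteration (PI) family. The purpose of this paper is to prove these bounds briefly and from first principles.

Our idea is to make use of the *values* of the policies already visited. A better policy must take an improving action at the state where it gains the most. Hence, if we guess the values of the better policy, each visited policy rules out an action at some state, and the remaining choices form a Cartesian product, or *box*. We show that the largest box always holds a sizeable share of the union of all the boxes. A few well-chosen policies therefore shrink all the large boxes at once, and we never need to know which guess is right.

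Section 2 compares this proof with earlier work. Section 3 establishes the properties of MDPs and boxes that we need, and Section 4 presents and analyses the algorithm. Section 5 concludes.

## 2 Related Work and Contribution

Mansour and Singh [1999] bounded the number of iterations of Howard's PI [Howard, 1960] by $O(k^n/n)$. The exponential improvements of Gupta and Kalyanakrishnan [2017] rest on two results for $k=2$. The first is the $O(1.6059^n)$ bound of Szabó and Welzl [2001] for Unique Sink Orientations (USOs), which combines the Fibonacci Seesaw with a special procedure for the 4-dimensional cube. The second is the $O(1.6479^n)$ bound for Batch-Switching PI [Kalyanakrishnan *et al.*, 2016], whose constant comes from a computer search. Both are lifted to general $k$ through recursively nested USOs. This gives the stated exponents when $k$ is a power of 2. Other values of $k$ can be rounded up, at some loss in the exponent.

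Barba *et al.* [2016] study deterministic algorithms for USOs of two-dimensional grids, which correspond to two states with many actions. Randomised algorithms achieve subexponential *expected* time [Matoušek *et al.*, 1996; Zwick, 2026]. A recent preprint [OpenAI, 2026] gives a strongly polynomial algorithm for linear programming, and thereby for MDP planning. That bound is far stronger than ours, but its proof is much more involved; Fearnley [2026] and Comin [2026] give accounts of just its search procedure. We use none of these results.

Our contribution is a single self-contained proof of all four bounds in Table 1, with no rounding of $k$.

Table 1: Earlier strong worst-case bounds (left of each arrow) and the bound proved here (right), up to polynomial factors.

| $k$ | Unrestricted algorithm | PI algorithm |
|---|---|---|
| $2$ | $1.6059^n\to1.5875^n$ | $1.6479^n\to1.5875^n$ |
| $\ge3$ | $k^{0.6834n}\to k^{2n/3}$ | $k^{0.7207n}\to k^{2n/3}$ |

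Several ingredients are borrowed.

- Recursion over blocks of states appears in the product algorithm of Szabó and Welzl [2001] and in Batch-Switching PI.
- Lemma 1 is classical. Information at the coordinate of largest error also drives the search of OpenAI [2026], and classifying vectors by such coordinates is standard in tropical convexity [Develin and Sturmfels, 2004].
- Lemma 2 adapts the shifting proof of the Sauer–Shelah lemma [Alon, 1983; Frankl, 1983], and was suggested by the lopsided sets of Lawrence [1983]. It parallels the counting of policies by their numbers of improving actions [Mansour and Singh, 1999; Gärtner *et al.*, 2008; Taraviya and Kalyanakrishnan, 2019].
- Lemma 3 uses the usual greedy covering argument [Lovász, 1975].

To our knowledge, their combination is new.

## 3 MDPs and Boxes

### 3.1 Definitions and Properties

**MDP.** An MDP has a set $S$ of $n$ states, a set $A$ of $k\ge2$ actions, rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in[0,1)$. The values of a policy $\pi:S\to A$ are the unique solution of

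$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')V^\pi(s').$$

Solving these equations, or *evaluating* $\pi$, takes $O(n^3+n^2k)$ time. The policy $\pi$ is *optimal* if $V^\pi\ge V^{\pi'}$ at every state, for every policy $\pi'$.

**Policy Iteration.** Action $a$ is *improving* for $\pi$ at $s$ if $Q^\pi(s,a)>V^\pi(s)$, and $s$ is then *improvable*. Note that $\pi(s)$ itself is never improving. A PI algorithm repeatedly replaces actions of its current policy by improving ones. Ours changes one action per iteration, and we call this change a *switch*.

**Lemma 1.** *Let $\pi,\pi'$ be policies, and let $D=V^{\pi'}-V^\pi$.*

*(1) If $\pi'$ is obtained from $\pi$ by a switch, then $D\ge0$ and $\max D>0$.*

*(2) If $\max D>0$, then $\pi'(s)$ is improving for $\pi$ at every state $s$ that maximises $D$.*

*Proof.* Put $g(s)=Q^\pi(s,\pi'(s))-V^\pi(s)$. The defining equations give

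$$D(s)=g(s)+\gamma\sum_{s'\in S}T(s,\pi'(s),s')D(s').$$

(1) Here $g\ge0$, so $\min D\ge\gamma\min D$, and thus $D\ge0$. At the switched state, $D(s)\ge g(s)>0$.

(2) If $s$ maximises $D$, then $g(s)\ge(1-\gamma)D(s)>0$. □

By part (2), a policy with no improvable state is optimal.

### 3.2 Records Induce Boxes

The rest of this section is purely combinatorial. Fix a non-empty set $X$ of at most $m$ states, and call an element of $A^X$ an *assignment*. Write $H_k=1+\frac12+\dots+\frac1k$.

**Record.** A record is a pair $(\sigma,h)$ with $\sigma\in A^X$ and $h\in\mathbb R^X$. For a vector $p\in\mathbb R^X$, the record *bans* the action $\sigma(s)$ at every state $s\in X$ that maximises $p-h$.

In Section 4, $h$ will hold the values of a policy for which no action of $\sigma$ is improving, and $p$ will stand for the values of a better policy.

**Box.** Given a finite list of records, let $A_s(p)$ be the set of actions that no record bans at $s$ for $p$. The *box* of $p$ is the set of assignments

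$$B(p)=\prod_{s\in X}A_s(p).$$

For example, take two states, $A=\{0,1\}$, and the records $(00,(0,0))$ and $(11,(1,0))$. Then $B(p)=\{10\}$ if $0<p(1)-p(2)<1$, and $B(p)$ is empty otherwise. Two records have excluded three assignments.

Boxes have two basic properties.

- **(P1)** Adding the same constant to all entries of $p$ changes no set $A_s(p)$.
- **(P2)** If $p\le q$ and $p(s)=q(s)$, then $A_s(p)\subseteq A_s(q)$. Indeed, if $s$ maximises $q-h$, then it also maximises $p-h$.

**Lemma 2.** *Let $U$ be the union of all the boxes, and let $\beta$ be the largest size of a box. Then $|U|\le\beta H_k^m$.*

*Proof.* Write $X=\{1,\dots,d\}$. We replace actions by counts, one state at a time. For $0\le j\le d$, let $U_j$ consist of the tuples

$$(c_1,\dots,c_j,a_{j+1},\dots,a_d)\in\{1,\dots,k\}^j\times A^{d-j}$$

that have a *witness*: a vector $p$ with $|A_s(p)|\ge c_s$ for $s\le j$, and $a_s\in A_s(p)$ for $s>j$. Thus $U_0=U$.

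We claim that $|U_{j-1}|\le|U_j|$. Fix all entries of a tuple except the $j$th, and suppose that exactly $r\ge1$ actions complete it to a member of $U_{j-1}$. Take a witness for each completion. By (P1), we may assume that all $r$ witnesses equal $0$ at state $j$. Let $q$ be their entrywise maximum.

At state $j$, the vector $q$ agrees with *every* witness, so by (P2), $A_j(q)$ contains all $r$ actions. At any other state, $q$ agrees with *some* witness, so by (P2), it meets the condition imposed by the fixed entry. Hence each of $c_j=1,\dots,r$ completes the tuple to a member of $U_j$. Summing over the fixed entries proves the claim.

Every tuple in $U_d$ satisfies $c_1\cdots c_d\le\beta$. Therefore

$$|U|\le|U_d|\le\sum_{c\in\{1,\dots,k\}^d}\frac{\beta}{c_1\cdots c_d}=\beta H_k^d\le\beta H_k^m.\qquad\square$$

### 3.3 Shrinking the Boxes

**Lemma 3.** *Suppose that the largest box has size $\beta\ge1$. There is a set $P$ of at most $2kmH_k^m$ assignments with the following property: after adding a record $(\sigma,h_\sigma)$ for each $\sigma\in P$, with arbitrary vectors $h_\sigma$, every box has size at most $(1-1/k)\beta$.*

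*Proof.* Call a box *large* if its size is at least $\beta/2$. By Lemma 2, a large box holds at least a fraction $\delta=1/(2H_k^m)$ of $U$. By averaging over $U$, for any family of large boxes, some assignment lies in at least a fraction $\delta$ of them.

Build $P$ greedily, each time choosing an assignment that lies in the most large boxes not yet hit, until all are hit. There are at most $2^{km}$ distinct boxes, and at least one remains before the last choice. Hence $1\le2^{km}e^{-\delta(|P|-1)}$, and so

$$|P|\le1+(2\ln2)\,kmH_k^m\le2kmH_k^m.$$

Now add the records, and consider any $p$. Its box cannot grow. If the box was not large, its size is below $\beta/2\le(1-1/k)\beta$. If it was large, it contained some $\sigma\in P$. The record $(\sigma,h_\sigma)$ then removes $\sigma(s)$ from some factor $A_s(p)$. That factor had at most $k$ elements, so the box loses at least a fraction $1/k$ of its size. □

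**Computing $P$.** For constant $m$, the boxes and $P$ can be found in time polynomial in $k$ and the number $N$ of records. The box $B(p)$ is determined by how each difference $p(s)-p(t)$ compares with the $N$ numbers $h(s)-h(t)$. These numbers split the real line into at most $2N+1$ points and open intervals. There are thus at most $(2N+1)^{m^2}$ ways to choose a piece for every pair $(s,t)$. Each choice is a linear system in $p$ of constant size, whose feasibility can be tested in constant time by eliminating variables. The feasible choices give all the boxes. Each greedy step then checks at most $k^m$ assignments against this list.

## 4 Recursive Policy Iteration for $k\ge2$

### 4.1 Algorithm

Fix a constant $m$. Partition $S$ into *blocks* $X_1,\dots,X_\ell$, where $\ell=\lceil n/m\rceil$, the first block has at most $m$ states, and the others have exactly $m$. The algorithm keeps one global policy $\pi$, initially arbitrary, and calls Solve($\ell$). Any free choice is made in a fixed order.

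> **Solve(0).** Evaluate $\pi$.
>
> **Solve($j$), for $j\ge1$.**
>
> 1. Call Solve($j-1$), and start an empty list of records on $X_j$.
> 2. While some box is non-empty, compute the set $P$ of Lemma 3, and do the following for each $\sigma\in P$.
>    - (a) While $\sigma(s)$ is improving for $\pi$ at some $s\in X_j$, switch one such state $s$ to $\sigma(s)$ and call Solve($j-1$).
>    - (b) Add the record $(\sigma,V^\pi|_{X_j})$.

The policy changes only by switches, and it is evaluated after each one, so this is a PI algorithm. Observe that Solve($j$) changes actions only in $X_1\cup\dots\cup X_j$.

**Lemma 4.** *When Solve($j$) returns, no state in $X_1\cup\dots\cup X_j$ is improvable.*

*Proof.* We use induction on $j$; the case $j=0$ is vacuous. By the induction hypothesis, no state in an earlier block is improvable when Solve($j$) adds a record or returns. Suppose that it returns with an improvable state in $X_j$. Let $\pi'$ result from one further switch there, and put $p=V^{\pi'}|_{X_j}$.

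Consider any record $(\sigma,h)$ of this call, and let $\rho$ be the policy that was current when it was added. The policy $\pi'$ is reached from $\rho$ by one or more switches, so $D=V^{\pi'}-V^\rho$ has a positive maximum by Lemma 1(1). By Lemma 1(2), $\pi'(s)$ is improving for $\rho$ at every state $s$ that maximises $D$.

Such a state is not in an earlier block, where $\rho$ has no improving action. Nor is it in a later block, where $\pi'$ agrees with $\rho$. The maximisers of $D$ on $S$ are therefore exactly the maximisers of $p-h$ on $X_j$. At each of them $\pi'(s)\ne\sigma(s)$, since step (a) ended with $\sigma(s)$ not improving for $\rho$.

Thus no record bans an action of $\pi'$ for $p$, and $B(p)$ contains $\pi'|_{X_j}$. But Solve($j$) returns only when every box is empty, a contradiction. □

### 4.2 Complexity

**Theorem 5.** *With $m=512$, the algorithm finds an optimal policy for every MDP with $n$ states and $k\ge2$ actions, from every initial policy, in $\text{poly}(n,k)\cdot k^{2n/3}$ time.*

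*Proof.* Consider one call of Solve($j$), and refer to a pass through its outer loop as a *round*. Initially the boxes have size at most $k^m$. By Lemma 3, they are all empty after at most $k(k-1)m$ rounds, because

$$k^m(1-1/k)^{k(k-1)m}<\left(k/e^{k-1}\right)^m\le1.$$

A round handles at most $2kmH_k^m$ assignments. For each of them, step (a) switches each state of $X_j$ at most once, since the recursive calls leave $X_j$ unchanged. Including step 1, Solve($j$) therefore calls Solve($j-1$) at most

$$L=2k^3m^3H_k^m$$

times, and it adds at most $L$ records. In particular, the algorithm terminates. Its final policy is optimal by Lemmas 4 and 1(2).

Next, $H_k\le k^{0.6}$. This holds for $k=2$, and follows by induction because $k^{0.6}-(k-1)^{0.6}\ge0.6k^{-0.4}\ge1/k$ for $k\ge3$. With $m=2^9$, we obtain

$$L\le2^{28}k^3k^{307.2}\le k^{339}\le\tfrac12k^{2m/3}.$$

The total number of calls is at most $1+L+\dots+L^\ell\le2k^{2(n+m)/3}$. Since $m$ is an absolute constant and $L$ is polynomial in $k$, each call takes $\text{poly}(n,k)$ time outside its recursive calls (see Section 3.3). □

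As $2/3<0.6834<0.7207$, Theorem 5 implies both running-time bounds of Gupta and Kalyanakrishnan [2017].

**Number of iterations.** Those authors also state an iteration bound with no polynomial factor. A polynomial-time look-ahead in the first block gives such a bound here too. Let $r=|X_1|\le m$, and redefine Solve(1) as follows. By trying all $k^r$ assignments, find a policy $\rho$ that is optimal when the actions outside $X_1$ are frozen. Then evaluate $\pi$ and run step (a) with $\sigma=\rho|_{X_1}$.

After at most $r$ switches, no action of $\rho$ is improving, so $V^\pi\ge V^\rho$ by Lemma 1(2). By Lemma 1(1) and the choice of $\rho$, no state of $X_1$ is then improvable, and Lemma 4 remains valid. If Solve($j-1$) makes at most $I\ge1$ switches, then Solve($j$) makes at most $LI+L\le2LI$. Since $r\le k^{2r/3}$ and $2L\le k^{2m/3}$, the number of iterations is at most

$$r(2L)^{\ell-1}\le k^{2n/3}.$$

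The running-time bound is unchanged.

## 5 Conclusion

We have derived both bounds of Gupta and Kalyanakrishnan [2017], for every $k\ge2$ and with a smaller exponent, from one PI algorithm and one counting lemma. The exponent $2/3$ was chosen for convenience. For fixed $k$, the quantity $L^{1/m}$ tends to $H_k$ as $m$ grows. The same proof therefore gives $O((H_k+\varepsilon)^n)$ iterations for every $\varepsilon>0$, which is $O((1.5+\varepsilon)^n)$ for two actions.

The short proof has two costs. The polynomial factor has a very large degree, so the algorithm is not practical. The switching rule also remembers numerical values, so the argument does not carry over to abstract USOs. We leave open whether a rule that sees only the sets of improving actions can achieve the same bounds.

## References

[Alon, 1983] Noga Alon. On the density of sets of vectors. *Discrete Mathematics*, 46:199–202, 1983.

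[Barba *et al.*, 2016] Luis Barba, Malte Milatz, Jerri Nummenpalo, and Antonis Thomas. Deterministic algorithms for unique sink orientations of grids. In *Proc. COCOON 2016*, LNCS 9797, pages 357–369, 2016.

[Comin, 2026] Carlo Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

[Develin and Sturmfels, 2004] Mike Develin and Bernd Sturmfels. Tropical convexity. *Documenta Mathematica*, 9:1–27, 2004.

[Fearnley, 2026] John Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[Frankl, 1983] Peter Frankl. On the trace of finite sets. *Journal of Combinatorial Theory, Series A*, 34:41–45, 1983.

[Gärtner *et al.*, 2008] Bernd Gärtner, Walter D. Morris Jr., and Leo Rüst. Unique sink orientations of grids. *Algorithmica*, 51:200–235, 2008.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI 2017*, 2017.

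[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proc. IJCAI 2016*, pages 3147–3153, 2016.

[Lawrence, 1983] Jim Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104:155–173, 1983.

[Lovász, 1975] László Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proc. UAI 1999*, pages 401–408, 1999.

[Matoušek *et al.*, 1996] Jiří Matoušek, Micha Sharir, and Emo Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[OpenAI, 2026] OpenAI. Strongly polynomial linear programming. Unreviewed preprint, github.com/openai/math, November 24, 2026.

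[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proc. FOCS 2001*, pages 547–555, 2001.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI 2019*, 2019.

[Zwick, 2026] Uri Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
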